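# Delay as Exploration: Greedy Bayesian Optimization under Censored Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization (BO) with delayed feedback, pending observations can be *censored*, that is, replaced by the minimum function value. Existing analyses treat the resulting bias as an error and cover it with a larger exploration bonus. We show that the bias can replace the bonus. After an initial design, our learner simply maximizes the censored posterior mean. For nonnegative, localized kernels and delays of order $m$ with a nonincreasing mass function, its regret is $\tilde O(m+T\Gamma/m)$ plus an approximation term, where $\Gamma$ measures the complexity of the surrogate. A matching lower bound on two queries shows that longer delays reduce the worst-case regret until $m\approx\sqrt T$. Ignoring or hallucinating the pending feedback instead costs $\Omega(T^{2/3})$. A variant that releases feedback slowly handles batch BO and every delay distribution. It attains the minimax rate, up to logarithms, for Hölder smoothness up to two, with a delay penalty that has no information-gain factor.

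## 1. Introduction

BO often has to start new evaluations of a black-box function before earlier ones finish. Verma, Dai and Low (2022) formalized this as BO under stochastic delayed feedback (BO-SDF). Their algorithm, GP-UCB-SDF, fits a Gaussian process (GP) in which pending observations are set to the minimum function value. It waits at most $m$ rounds for each observation, which arrives in time with probability $\rho_m$. Its regret is

$$\tilde O\big(\rho_m^{-1}(\gamma_T\sqrt T+m\gamma_T)\big),$$

where $\gamma_T$ is the maximum information gain.

Verma et al. argue that censoring improves exploration, because it steers the learner away from pending queries. Their proof does not use this effect. The upper confidence bound (UCB) does all the exploring, and censoring appears only as an error that forces a wider bound. To isolate what censoring contributes, we delete the bonus and ask:

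***Can censored feedback do the exploring by itself?***

The obstacle is that each censored value is corrected within $m$ rounds, while a query must be revisited over the whole horizon to recover from bad luck. We show that these temporary distortions nevertheless act like exponential weights, with the reciprocal of the mean delay as the learning rate. Our contributions are the following.

- We bound the regret of greedy maximization of the censored mean (Theorem 1). The delay penalty is $m$ times a logarithm, in place of $m\gamma_T/\rho_m$, and the statistical term *decreases* with the delay.
- We show that this dependence on the delay is tight up to logarithms, and that hallucination has no such effect (Theorem 2).
- We extend the method to batch BO and to arbitrary delay distributions (Section 4).
- We obtain minimax rates for Hölder functions with no bonus, randomization or elimination (Section 5).

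## 2. Problem Setting

The domain $\mathcal Q$ is finite, or compact with all functions and kernels continuous. The unknown function is $f:\mathcal Q\to[0,1]$, with maximizer $x^\star$ and maximum $f^\star$. In round $t$ the learner selects $x_t$. This generates feedback $y_t\in[0,1]$ with conditional mean $f(x_t)$.

The feedback becomes usable in round $t+d_t$. The delays $d_t\in\{1,2,\dots,\infty\}$ are identically distributed, and $d_t$ is independent of $y_t$ and of everything generated earlier. Feedback with $d_t>m$ is lost. We write

$$\rho_m=\mathbb P(d_t\le m)>0,\qquad \bar d=\mathbb E[d_t\mid d_t\le m].$$

The cumulative regret is $\mathfrak R_T=\sum_{t=1}^T(f^\star-f(x_t))$, with $T\ge3$. The letters $c$ and $C$ denote positive universal constants, and $\tilde O$ hides logarithmic factors.

## 3. Greedy BO under Stochastic Delayed Feedback

### 3.1 Estimating the Function from Censored Feedback

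As in Verma et al. (2022), the censored value of query $s$ in round $t$ is

$$\tilde y_{s,t}=y_s\mathbb 1\{d_s\le\min(m,t-s)\}.$$

Let $k$ be a kernel, $\mathbf G_{t-1}$ the Gram matrix of $x_1,\dots,x_{t-1}$, and $\mathbf k_{t-1}(x)=(k(x,x_s))_{s<t}$. The censored posterior mean is

$$\mu_{t-1}(x)=\mathbf k_{t-1}(x)^\top(\mathbf G_{t-1}+\mathbf I)^{-1}(\tilde y_{s,t})_{s<t}.\tag{1}$$

We set $\gamma_T=\max_{x_1,\dots,x_T}\frac12\log\det(\mathbf I+\mathbf G_T)$ and write $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space (RKHS).

**Assumption 1.** There are $K\ge1$ and $B,\varepsilon\ge0$ with the following properties.

- (a) $0\le k\le1$. The learner has $K$ *design points* such that each $x\in\mathcal Q$ satisfies $k(x,x')\ge1/2$ for some design point $x'$.
- (b) Some $\theta$ with $\|\theta\|_k\le Bf^\star$ satisfies $\sup_x|f(x)-\theta(x)|\le\varepsilon$.
- (c) $k(x^\star,x)\le1/T$ whenever $f(x)<f^\star-\varepsilon$.

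Part (c) says that the kernel is narrow enough to resolve the peak of $f$. A $K$-armed bandit with $k(x,x')=\mathbb 1\{x=x'\}$ satisfies the assumption with $B^2=K$ and $\varepsilon=0$. Section 5 treats the squared exponential (SE) kernel.

### 3.2 Algorithm

After its initial design, our algorithm is GP-UCB-SDF with the confidence width set to zero.

> **GP-Greedy-SDF**
>
> **Input:** window $m$; a multiple $t_0$ of $K$.
>
> 1. For $t\le t_0$, cycle through the design points.
> 2. For $t>t_0$, select $x_t\in\arg\max_{x\in\mathcal Q}\mu_{t-1}(x)$, with $\mu_{t-1}$ as in (1).

The following heuristic explains why it works. Suppose the queries are independent arms and $x$ has been selected $N_x$ times. The fraction of these selections still pending is about $\bar d\,\frac{d}{dt}\log N_x$, and censoring lowers the mean at $x$ by that fraction. Greedy selection holds all active queries at a common level $h$, so

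$$\frac{d}{dt}\log N_x\approx\frac1{\bar d}\Big(1-\frac h{f(x)}\Big).$$

The counts therefore evolve multiplicatively. A slightly underestimated query is selected less often, but is not abandoned. The proof replaces this picture by two pathwise inequalities that hold for correlated queries.

### 3.3 Regret Analysis

All proofs are in the Appendix. Define

$$\Gamma=B^2+\frac{(\gamma_T+K)\log^2T}{\rho_m}.$$

**Theorem 1 (GP-Greedy-SDF).** *Let Assumption 1 hold, let $\mathbb P(d_t=j)$ be nonincreasing in $j\in\{1,\dots,m\}$, and let $t_0\ge8m$. Then*

$$\mathbb E\,\mathfrak R_T\le t_0+C\Big(\bar d\log(2K)+\frac{T\,\Gamma}{\bar d}+\varepsilon T\Big).$$

One can always take $t_0\le8m+K$. The theorem covers geometric delays, power laws, uniform laws on $\{1,\dots,j\}$, and their mixtures. The algorithm does not use the delay distribution, $B$ or $\varepsilon$.

For $K$ arms and uniform delays on $\{1,\dots,m\}$, the bound is $\tilde O(m+KT/m)$. At $m\approx\sqrt{KT}$ this is the minimax rate $\tilde O(\sqrt{KT})$ of the problem without delay.

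The next result shows that both the delay and the censoring are needed. The *uncensored mean* is the posterior mean given only the completed queries. Ignoring pending queries gives this mean, and so does hallucinating their feedback (Desautels et al., 2014).

**Theorem 2 (Lower bounds).** *Let $\mathcal Q=\{1,2\}$ and $k(x,x')=\mathbb 1\{x=x'\}$. Take any delay distribution with $\rho_m=1$ and any even $t_0$ with $4m\log T\le t_0\le T$.*

*(a) On some instance, GP-Greedy-SDF has*

$$\mathbb E\,\mathfrak R_T\ge c\Big(t_0+\frac{T}{\sqrt{t_0}+m\log T}\Big).$$

*(b) If it maximizes the uncensored mean instead, then on some instance*

$$\mathbb E\,\mathfrak R_T\ge c\big(t_0+T/\sqrt{t_0}\big)\ge c\,T^{2/3}.$$

**The role of the delay.** Take two queries, uniform delays and $t_0\approx4m\log T$. Together, the theorems give worst-case regret

$$\tilde\Theta(m+T/m).$$

The algorithm is thus nearly useless with immediate feedback and nearly optimal with delays of order $\sqrt T$. With the same delays and initial design, hallucination gives $\tilde\Omega(T^{3/4})$, so the initial design does not account for the gain.

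**Limitations.** Theorem 1 does not cover deterministic delays or Poisson delays with a large mean. Section 4 handles these by changing the weights in (1). Assumption 1(c) is a real restriction, and we do not claim a $\sqrt{T\gamma_T}$ bound for every kernel. Our bounds hold in expectation, and the constants are large.

## 4. Batch BO and Arbitrary Delays

In batch BO with batch size $b$, query $t$ belongs to batch $j_t=\lceil t/b\rceil$. Its feedback is known when the next batch starts. We can create a suitable delay by releasing that feedback over $L$ batches:

$$\tilde y_{s,t}=y_s\min\Big\{1,\frac{j_t-j_s}{L}\Big\}.\tag{2}$$

We call the greedy algorithm with these values **GP-Greedy-SR**, for slow release. The case $b=1$ is sequential BO.

For an arbitrary delay distribution, cut time into intervals of length $m$ and assign them alternately to two separate copies of GP-Greedy-SR with $b=m$. Each copy uses $y_s\mathbb 1\{d_s\le m\}$ in place of $y_s$. This value is known before that copy's next batch.

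**Theorem 3 (GP-Greedy-SR).** *Let Assumption 1 hold, let $L\ge\log T$ be an integer, and let $t_0$ be the least multiple of $K$ with $t_0\ge8Lb$. In batch BO, where $\rho_m=1$, and in BO-SDF with any delay distribution, where $b=m$,*

$$\mathbb E\,\mathfrak R_T\le C\Big(Lb\log(2K)+\frac{T\,\Gamma}{Lb}+\varepsilon T\Big).$$

*In particular, $L=\lceil\max\{\log T,\sqrt{T\Gamma}/b\}\rceil$ gives $\mathbb E\,\mathfrak R_T=\tilde O(b+\sqrt{T\Gamma}+\varepsilon T)$.*

The last choice needs $\Gamma$, and hence $\rho_m$, up to a constant factor. For $K$ arms it gives $\tilde O(m+\sqrt{KT/\rho_m})$, whereas the bound for GP-UCB-SDF is $\tilde O((mK+K\sqrt T)/\rho_m)$.

## 5. Minimax Rates for Hölder Functions

Let $\mathcal Q=[0,1]^n$ and $0<\alpha\le2$. For $\alpha\le1$, we write $f\in C^\alpha$ if $f$ is $\alpha$-Hölder. For $\alpha>1$, we require a bounded, $(\alpha-1)$-Hölder gradient.

To allow maxima on the boundary, we use the coordinates $\psi(u)_i=(1-\cos\pi u_i)/2$. The surrogate is the SE kernel in these coordinates, with lengthscale $r\le1$:

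$$k(\psi(u),\psi(u'))=\exp\big(-\|u-u'\|^2/(2r^2)\big),\qquad u,u'\in[0,1]^n.$$

**Corollary 4.** *Let $f\in C^\alpha$. Hidden constants below depend only on $n$, $\alpha$ and the Hölder norm of $f$.*

*(a) For the delays of Theorem 1, GP-Greedy-SDF with the least admissible $t_0$ and $r=\min\{1,(\rho_m\bar d)^{-1/(\alpha+n)}\}$ satisfies*

$$\mathbb E\,\mathfrak R_T=\tilde O\big(m+T(\rho_m\bar d)^{-\alpha/(\alpha+n)}\big).$$

*(b) For any delay distribution, GP-Greedy-SR with $L$ tuned as in Theorem 3 and $r=\min\{1,(\rho_mT)^{-1/(2\alpha+n)}\}$ satisfies*

$$\mathbb E\,\mathfrak R_T=\tilde O\big(m+T(\rho_mT)^{-\alpha/(2\alpha+n)}\big).$$

The minimax rate without delay is $T^{(\alpha+n)/(2\alpha+n)}$, both for Hölder classes (see Liu et al., 2021) and for Matérn RKHS balls of smoothness $\alpha$ (Scarlett et al., 2017). For constant $\rho_m$, part (a) attains it when $\bar d$ and $m$ are of that order. Part (b) attains it whenever $m$ is at most of that order.

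The Matérn-$3/2$ RKHS embeds in $C^{3/2}$. For this class and delays bounded by $m$, the guarantees compare as follows, up to logarithms.

| Algorithm | Source of exploration | Regret |
|---|---|---|
| GP-UCB-SDF (Verma et al., 2022) | widened bonus | $T^{\frac{3n+3}{2n+6}}+mT^{\frac n{n+3}}$ |
| GP-BTS (Takeno & Iwazaki, 2026) | posterior sampling | $T^{\frac{3n+3}{2n+6}}+m^{\frac{n+3}3}$ |
| BPE-Delay (Vakili et al., 2023) | maximum variance and elimination | $T^{\frac{2n+3}{2n+6}}+m$ |
| GP-Greedy-SR | censoring | $T^{\frac{2n+3}{2n+6}}+m$ |

## 6. Related Work

**Censoring and batch BO.** Imputing a constant for pending feedback is the constant liar of Ginsbourger et al. (2010). It is closely related to virtual loss in tree search (Chaslot et al., 2008). Nagaswetha and Pathak (2026) show that such pseudo-observations separate the points of a batch. The closest regret analyses are those of Vernade et al. (2020) and Verma et al. (2022). Both rely on an explicit exploration mechanism and pay the window length times a dimension. We know of no earlier regret bound in which censoring supplies the exploration.

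**Delayed feedback.** Takeno and Iwazaki (2026) prove an additive delay penalty for parallel Thompson sampling, which still grows with the information gain. Sugiura et al. (2026) give Bayesian bounds for randomized hallucination. Dimension-free penalties are known for elimination algorithms (Vakili et al., 2023; Schlisselberg et al., 2026). In all these bounds, delay is only a cost.

**Greedy algorithms.** Greedy selection can succeed when contexts are diverse (Kannan et al., 2018) or near-optimal arms are plentiful (Bayati et al., 2020; Jedor et al., 2021). It fails in many other settings (Banihashem et al., 2023; Slivkins et al., 2025). Our mechanism already operates with two arms and no contexts. Theorem 2(b) is a version of the standard failure argument, included for comparison.

**Proof tools.** Identity (3) below is familiar from online ridge regression (Azoury & Warmuth, 2001; Zhdanov & Kalnishkan, 2013). Controlling prediction error in place of confidence widths follows Foster and Rakhlin (2020). We also use Khintchine's representation of monotone distributions, the Rademacher–Menshov dyadic decomposition, and rescaled SE kernels (van der Vaart & van Zanten, 2007).

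## 7. Conclusion

For localized kernels, censoring turns delay into exploration. The greedy learner pays the delay, up to a logarithm, and in return gets a statistical term inversely proportional to it. Slow release lets the learner choose the best point of this trade-off. Two questions remain open: whether Theorem 1 holds for deterministic delays, and whether censoring alone attains the minimax rate for smoothness above two.

## References

- Azoury, K., Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*.
- Banihashem, K., Hajiaghayi, M., Shin, S., Slivkins, A. (2023). Bandit social learning under myopic behavior. *NeurIPS*.
- Bayati, M., Hamidi, N., Johari, R., Khosravi, K. (2020). Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. *NeurIPS*.
- Chaslot, G., Winands, M., van den Herik, H. J. (2008). Parallel Monte-Carlo tree search. *Computers and Games*.
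- Desautels, T., Krause, A., Burdick, J. (2014). Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*.
- Foster, D., Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Ginsbourger, D., Le Riche, R., Carraro, L. (2010). Kriging is well-suited to parallelize optimization. In *Computational Intelligence in Expensive Optimization Problems*.
- Jedor, M., Louëdec, J., Perchet, V. (2021). Be greedy in multi-armed bandits. arXiv preprint.
- Kannan, S., Morgenstern, J., Roth, A., Waggoner, B., Wu, Z. S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.
- Liu, Y., Wang, Y., Singh, A. (2021). Smooth bandit optimization: Generalization to Hölder space. *AISTATS*.
- Nagaswetha, K., Pathak, R. (2026). Efficient conditioning: Why pseudo-observation batch Bayesian optimization works (when it doesn't). arXiv:2605.18819.
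- Scarlett, J., Bogunovic, I., Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Schlisselberg, O., Zhang, M., Mansour, Y. (2026). Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.
- Slivkins, A., Xu, Y., Zuo, S. (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.
- Srinivas, N., Krause, A., Kakade, S., Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
- Sugiura, S., Takeuchi, I., Takeno, S. (2026). Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470.
- Takeno, S., Iwazaki, S. (2026). Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.
- Vakili, S., Ahmed, D., Bernacchia, A., Pike-Burke, C. (2023). Delayed feedback in kernel bandits. *ICML*.
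- van der Vaart, A., van Zanten, H. (2007). Bayesian inference with rescaled Gaussian process priors. *Electronic Journal of Statistics*.
- Verma, A., Dai, Z., Low, B. K. H. (2022). Bayesian optimization under stochastic delayed feedback. *ICML*.
- Vernade, C., Carpentier, A., Lattimore, T., Zappella, G., Ermis, B., Brückner, M. (2020). Linear bandits with stochastic delayed feedback. *ICML*.
- Zhdanov, F., Kalnishkan, Y. (2013). An identity for kernel ridge regression. *Theoretical Computer Science*.

---

# Appendix

## A. Proofs of the Upper Bounds

### A.1 A Common Form of the Two Algorithms

Both algorithms use values $\tilde y_{s,t}=a_{s,t}y_s$. The weights $a_{s,t}\in[0,1]$ are nondecreasing in $t$ and vanish for $t\le s$.

Let $\mathcal F_s$ be generated by $y_i$ and the entire rows $a_{i,\cdot}$ for $i\le s$. Then $x_s$ is $\mathcal F_{s-1}$-measurable, and $a_{s,\cdot}$ is independent of $(\mathcal F_{s-1},y_s)$. For $t>s$, define $\pi_{s,t}$ by

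$$\mathbb E\,a_{s,t}=\rho_m(1-\pi_{s,t}).$$

We use two properties of these weights.

- **(P1)** There is a random partition $\Pi$ of $\mathbb Z$ into intervals, called blocks, of a common random length $\ell\le t_0/8$, such that $\pi_{s,t}$ is the probability that $s$ and $t$ share a block.
- **(P2)** With $D=\mathbb E\ell/2$, every $s$ satisfies $\sum_{t>s}\pi_{s,t}\le D(1+1/\log T)$.

The partition is only a proof device and is independent of the run.

**Proposition 5.** *Under Assumption 1, (P1) and (P2), greedy selection after the initial design satisfies*

$$\mathbb E\,\mathfrak R_T\le t_0+C\big(D\log(2K)+T\Gamma/D+\varepsilon T\big).$$

Sections A.2 to A.5 prove this proposition.

### A.2 Notation and a Ridge Identity

We may assume $T>t_0$ and $f^\star>\varepsilon$, since otherwise the claim is immediate. Normalize by setting

$$g_t=f(x_t)/f^\star,\qquad\Delta_t=1-g_t,\qquad\eta=\varepsilon/f^\star<1,\qquad\vartheta=\theta/f^\star.$$

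Let $\varphi_t=k(x_t,\cdot)$ and $V_t=I+\sum_{s<t}\varphi_s\otimes\varphi_s$. Write $\|S\|_t^2=\langle S,V_t^{-1}S\rangle$ and $w_t=\|\varphi_t\|_t\le1$. Since $\prod_{t\le T}(1+w_t^2)=\det(\mathbf I+\mathbf G_T)$, we have $\sum_{t\le T}w_t^2\le4\gamma_T$.

For any RKHS element $S$ and any real $z$, the Sherman–Morrison formula gives

$$\|S+z\varphi_t\|_{t+1}^2-\|S\|_t^2=z^2-\frac{\big(z-\langle\varphi_t,V_t^{-1}S\rangle\big)^2}{1+w_t^2}.\tag{3}$$

Define the centered noise

$$\xi_{s,t}=\frac{\tilde y_{s,t}-\mathbb E[\tilde y_{s,t}\mid\mathcal F_{s-1}]}{\rho_mf^\star}.$$

Then $\tilde y_{s,t}/(\rho_mf^\star)=g_s(1-\pi_{s,t})+\xi_{s,t}$ for $s<t$. Since $\mu_{t-1}=V_t^{-1}\sum_{s<t}\tilde y_{s,t}\varphi_s$, the *level* $h_t=\mu_{t-1}(x_t)/(\rho_mf^\star)$ decomposes as

$$h_t=\hat g_t-e_t+\zeta_t,\tag{4}$$

where

$$\hat g_t=\Big\langle\varphi_t,V_t^{-1}\sum_{s<t}g_s\varphi_s\Big\rangle,\quad e_t=\Big\langle\varphi_t,V_t^{-1}\sum_{s<t}\pi_{s,t}g_s\varphi_s\Big\rangle,\quad\zeta_t=\Big\langle\varphi_t,V_t^{-1}\sum_{s<t}\xi_{s,t}\varphi_s\Big\rangle.$$

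These are the noiseless prediction, the censoring bias and the noise.

We will use the inequality $\|S\|_t^2\ge2\langle S,u\rangle-\langle u,V_tu\rangle$, valid for every RKHS element $u$. Summing (3) with $z=g_t$ and then taking $u=\vartheta$ gives

$$\sum_{t\le\tau}\frac{(g_t-\hat g_t)^2}{1+w_t^2}=\sum_{t\le\tau}g_t^2-\Big\|\sum_{t\le\tau}g_t\varphi_t\Big\|_{\tau+1}^2\le\|\vartheta\|_k^2+\sum_{t\le\tau}(g_t-\vartheta(x_t))^2\le B^2+\eta^2\tau.$$

By Cauchy–Schwarz,

$$\sum_{t\le\tau}|g_t-\hat g_t|\le B\sqrt{2\tau}+2\eta\tau.\tag{5}$$

Finally, we measure the sampling effort and the noise near $x^\star$ by

$$v_s=k(x^\star,x_s),\qquad N_t=1+\sum_{s<t}v_s,\qquad Z_t=\frac{2+|\sum_{s<t}v_s\xi_{s,t}|}{\sqrt{N_t}}.$$

We have $N_t\le t$ and $v_s/N_{s+1}\le\log(N_{s+1}/N_s)$. The initial design ensures $N_{t_0+1}\ge t_0/(2K)$.

### A.3 Two Pathwise Bounds on the Level

Fix $\tau\in(t_0,T]$, and write $\sum'$ for a sum over $t_0<t\le\tau$. The first lemma says that the level can stay low only if sampling near $x^\star$ grows.

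**Lemma 6.**

$$\sum\nolimits'(1-h_t)\le D\log\frac{N_\tau}{N_{t_0+1}}+3D+\eta\tau+\sum\nolimits'\frac{Z_t}{\sqrt{N_t}}.$$

*Proof.* Take the inner product of $V_t\mu_{t-1}=\sum_{s<t}\tilde y_{s,t}\varphi_s$ with $k(x^\star,\cdot)$:

$$\mu_{t-1}(x^\star)+\sum_{s<t}v_s\mu_{t-1}(x_s)=\sum_{s<t}v_s\tilde y_{s,t}.$$

For $t>t_0$, the query $x_t$ maximizes $\mu_{t-1}$. Since $v_s\ge0$, the left side is at most $N_t\mu_{t-1}(x_t)$.

On the right, $g_s(1-\pi_{s,t})\ge1-\Delta_s-\pi_{s,t}$. Assumption 1(c) gives $v_s\Delta_s\le\eta v_s+1/T$. Dividing by $\rho_mf^\star N_t$, we obtain

$$1-h_t\le\eta+\frac1{N_t}\sum_{s<t}v_s\pi_{s,t}+\frac{Z_t}{\sqrt{N_t}}.$$

Sum over $t$ and exchange the order of summation. By (P2) and the monotonicity of $N_t$, the middle term contributes at most

$$D\Big(1+\frac1{\log T}\Big)\Big(\sum_{s\le t_0}\frac{v_s}{N_{t_0+1}}+\sum_{t_0<s<\tau}\frac{v_s}{N_{s+1}}\Big)\le D\Big(1+\frac1{\log T}\Big)\Big(1+\log\frac{N_\tau}{N_{t_0+1}}\Big).$$

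The claim follows from $\log(N_\tau/N_{t_0+1})\le\log T$ and $\log T\ge1$. ∎

The second lemma says that censoring does lower the level. Its logarithm has exactly the same coefficient $D$ as in Lemma 6, which is essential below.

**Lemma 7.**

$$\sum\nolimits'e_t\ge D\log\frac\tau{t_0}-2D-\frac34\sum\nolimits'\Delta_t-\eta\tau-B^2-2\gamma_T.$$

*Proof.* Fix a realization of $\Pi$. For a block $J$, let $S_t^J=\sum_{s\in J,\,1\le s<t}g_s\varphi_s$. For $t\in J$, put $e_t^\Pi=\langle\varphi_t,V_t^{-1}S_t^J\rangle$. By (P1), $e_t$ is the average of $e_t^\Pi$ over $\Pi$.

Apply (3) with $z=g_t$, and use $u^2/(1+w^2)\ge2u-1-w^2$ with $u=g_t-e_t^\Pi$. For $t\in J$ this gives

$$\|S_{t+1}^J\|_{t+1}^2-\|S_t^J\|_t^2\le\Delta_t^2+2e_t^\Pi+w_t^2.$$

Telescope this over $J\cap(t_0,\tau]$ for each block. The initial squared norm is zero unless $J$ contains $t_0$. In that case it is at most $\ell$, because each increment in (3) is at most $g_t^2\le1$. All final squared norms are nonnegative, and we keep only those of the *complete* blocks $J=(q-\ell,q]\subseteq(t_0,\tau]$. Using $\Delta_t^2\le\Delta_t$,

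$$2\sum\nolimits'e_t^\Pi\ge\sum_{J\text{ complete}}\|S_{q+1}^J\|_{q+1}^2-\ell-\sum\nolimits'\Delta_t-4\gamma_T.\tag{6}$$

For a complete block, Assumption 1(b) gives

$$\langle S_{q+1}^J,\vartheta\rangle\ge\ell-2\sum_{t\in J}\Delta_t-\eta\ell,\qquad\langle\vartheta,V_{q+1}\vartheta\rangle\le B^2+q(1+3\eta).$$

Use the lower bound on $\|S\|_{q+1}^2$ from Section A.2 with $u=(\ell/q)\vartheta$. Since $\ell/q\le1/8$,

$$\|S_{q+1}^J\|_{q+1}^2\ge\frac{\ell^2}q-\frac{4\ell}q\sum_{t\in J}\Delta_t-\frac{5\eta\ell^2}q-\frac{\ell^2B^2}{q^2}\ge\frac{\ell^2}q-\frac12\sum_{t\in J}\Delta_t-\eta\ell-\frac{\ell^2B^2}{q^2}.$$

The right endpoints $q$ of the complete blocks are spaced by $\ell$. The first lies in $[t_0+\ell,t_0+2\ell]$, and the last exceeds $\tau-\ell$. Hence

$$\sum_J\frac{\ell^2}{q^2}\le\sum_{i\ge1}\frac1{(8+i)^2}\le1,\qquad\sum_J\frac\ell q\ge\log\frac\tau{t_0+2\ell}\ge\log\frac\tau{t_0}-\frac14.$$

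The second bound also holds when no block is complete, since then $\tau<t_0+2\ell$. Substituting into (6),

$$2\sum\nolimits'e_t^\Pi\ge\ell\log\frac\tau{t_0}-\frac54\ell-\frac32\sum\nolimits'\Delta_t-\eta\tau-B^2-4\gamma_T.$$

Average over $\Pi$ and use $\mathbb E\ell=2D$. ∎

### A.4 The Noise

Let $\mathcal N=\sum_{t\le T}\zeta_t^2$, $\mathcal Z=\sum_{t\le T}Z_t^2/t$ and $\sigma^2=1/(\rho_mf^\star)\ge1$.

**Lemma 8.** *$\mathbb E\mathcal N\le C\sigma^2\gamma_T\log^2T$ and $\mathbb E\mathcal Z\le C\sigma^2\log^2T$.*

*Proof.* For an interval $I=(p,q]$, put $\delta_s^I=\xi_{s,q}-\xi_{s,p}$ and $U^I=\sum_{s<q}\delta_s^I\varphi_s$. For fixed $I$, the $\delta_s^I$ are martingale differences with respect to $(\mathcal F_s)$.

The increments of $\tilde y_{s,\cdot}$ over disjoint subintervals of $(0,T]$ are nonnegative and sum to at most $\tilde y_{s,T}\le1$. Their squares therefore sum to at most $\tilde y_{s,T}$, whose conditional mean is at most $\rho_mf^\star$. So any family of disjoint intervals satisfies

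$$\sum_I\mathbb E[(\delta_s^I)^2\mid\mathcal F_{s-1}]\le\sigma^2.\tag{7}$$

Let $X_s=\sum_{i<s}\delta_i^I\varphi_i$. The operator $V_{s+1}\succeq V_s$ is $\mathcal F_{s-1}$-measurable, so

$$\mathbb E\big[\|X_{s+1}\|_{s+1}^2\mid\mathcal F_{s-1}\big]\le\|X_s\|_s^2+w_s^2\,\mathbb E[(\delta_s^I)^2\mid\mathcal F_{s-1}].$$

Thus $\mathbb E\|U^I\|_q^2\le\mathbb E\sum_sw_s^2(\delta_s^I)^2$.

Now consider the dyadic intervals $(i2^j,(i+1)2^j]\subseteq(0,T]$. They form $\Lambda=1+\lfloor\log_2T\rfloor$ families of disjoint intervals. By (7),

$$\sum_{I=(p,q]\text{ dyadic}}\mathbb E\|U^I\|_q^2\le4\Lambda\sigma^2\gamma_T.$$

Each $(0,t]$ is a disjoint union of at most $\Lambda$ dyadic intervals, and the corresponding $U^I$ sum to $\sum_{s<t}\xi_{s,t}\varphi_s$. Therefore

$$\mathcal N\le\Lambda\sum_{I=(p,q]\text{ dyadic}}\ \sum_{t=q}^T\langle\varphi_t,V_t^{-1}U^I\rangle^2\le2\Lambda\sum_{I=(p,q]\text{ dyadic}}\|U^I\|_q^2.$$

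The last step telescopes (3) with $z=0$. It holds on every path, however the later queries depend on $U^I$. Hence $\mathbb E\mathcal N\le8\Lambda^2\sigma^2\gamma_T$.

For the second claim, fix $t$. The same martingale recursion, with the scalars $N_s$ in place of $V_s$, gives

$$\mathbb E\frac{(\sum_{s<t}v_s\xi_{s,t})^2}{N_t}\le\sigma^2\,\mathbb E\sum_{s<t}\frac{v_s^2}{N_{s+1}}\le\sigma^2\log T.$$

So $\mathbb EZ_t^2\le8+2\sigma^2\log T$. Divide by $t$ and sum. ∎

### A.5 Proof of Proposition 5

Let $A=4e^{10}$, and define the positive random variable

$$W=2B^2+2\gamma_T+\mathcal N+AK\mathcal Z+4\eta D.$$

We argue on a fixed sample path. By (4),

$$1-h_t=\Delta_t+e_t+(g_t-\hat g_t)-\zeta_t.$$

Sum this over $(t_0,\tau]$. Bound the left side by Lemma 6, and the right side by Lemma 7, (5) and $\sum'|\zeta_t|\le\sqrt{\tau\mathcal N}$. Using $N_{t_0+1}\ge t_0/(2K)$, we get

$$\frac14\sum\nolimits'\Delta_t+D\log\frac\tau{2KN_\tau}\le5D+4\eta\tau+B^2+2\gamma_T+B\sqrt{2\tau}+\sqrt{\tau\mathcal N}+\sum\nolimits'\frac{Z_t}{\sqrt{N_t}}.$$

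Since $\tau\ge D$, this implies

$$\frac14\sum\nolimits'\Delta_t+D\log\frac\tau{2KN_\tau}\le5D+\frac{2\tau W}D+2\sqrt{\tau W}+\sum\nolimits'\frac{Z_t}{\sqrt{N_t}}.\tag{8}$$

**The neighborhood of $x^\star$ keeps its share of the queries.** Put $\tau_\star=D^2/W$. We claim that

$$N_t\ge\frac{\min\{t,\tau_\star\}}{AK}\qquad\text{for }t_0<t\le T.\tag{9}$$

The initial design gives (9) at $t=t_0+1$. Suppose it holds for all $t\in(t_0,\tau]$, where $\tau<T$. If $\tau\ge\tau_\star$, it holds at $\tau+1$ because $N_t$ is nondecreasing.

Otherwise $\tau W<D^2$, and Cauchy–Schwarz gives

$$\sum\nolimits'\frac{Z_t}{\sqrt{N_t}}\le\sqrt{AK}\sum\nolimits'\frac{Z_t}{\sqrt t}\le\sqrt{AK\tau\mathcal Z}\le\sqrt{\tau W}\le D.$$

The right side of (8) is then at most $10D$. Since $\Delta_t\ge0$,

$$N_{\tau+1}\ge N_\tau\ge\frac{\tau}{2e^{10}K}\ge\frac{\tau+1}{AK}.$$

This proves (9).

**The regret.** By (9) and $\sum_{t\le T}Z_t\le T\sqrt{\mathcal Z}$,

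$$\sum_{t_0<t\le T}\frac{Z_t}{\sqrt{N_t}}\le\sqrt{AK}\sum_{t\le T}Z_t\big(t^{-1/2}+\tau_\star^{-1/2}\big)\le\sqrt{TW}+\frac{TW}D.$$

Apply (8) at $\tau=T$. Using $N_T\le T$ and $2\sqrt{TW}\le D+TW/D$,

$$\frac14\sum_{t_0<t\le T}\Delta_t\le D\log(2K)+7D+\frac{5TW}D.$$

Finally, $\mathfrak R_T\le t_0+f^\star\sum_{t>t_0}\Delta_t$, and Lemma 8 gives $f^\star\,\mathbb EW\le C(\Gamma+\varepsilon D)$. Taking expectations completes the proof. ∎

### A.6 Proof of Theorem 1

Let $p_j=\mathbb P(d_t=j\mid d_t\le m)$, so that $p_{m+1}=0$. Since $p_j$ is nonincreasing,

$$\mathbb P(\ell=j)=j(p_j-p_{j+1}),\qquad1\le j\le m,$$

defines a probability distribution. Drawing $\ell$ and then a uniform element of $\{1,\dots,\ell\}$ reproduces $p$. Hence $\bar d=D+1/2$, and

$$\pi_{s,t}=\mathbb P(d_s>t-s\mid d_s\le m)=\mathbb E\Big(1-\frac{t-s}\ell\Big)_+.$$

This is the probability that $s$ and $t$ share a block when the blocks have length $\ell$ and a uniform offset. As $\ell\le m\le t_0/8$, (P1) holds. Also $\sum_{t>s}\pi_{s,t}=\mathbb E(\ell-1)/2\le D$, which gives (P2). Apply Proposition 5 and use $\bar d/2\le D\le\bar d$. ∎

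### A.7 Proof of Theorem 3

Consider one copy of the algorithm, indexed by its own rounds. Continuing it for $T$ rounds can only increase its regret. By (2),

$$\pi_{s,t}=\big(1-(j_t-j_s)/L\big)_+.$$

Merge $L$ consecutive batches into each block, with the offset uniform among the $L$ possibilities. This gives (P1) with $\ell=Lb$ and $D=Lb/2$. Moreover,

$$\sum_{t>s}\pi_{s,t}\le b\sum_{j=0}^{L-1}\Big(1-\frac jL\Big)=D\Big(1+\frac1L\Big),$$

which gives (P2).

Apply Proposition 5 to each of the at most two copies, with $t_0\le8Lb+K$. If $Lb\le T$, then $K\le T\Gamma/(Lb)$ and the stated bound follows. If $Lb>T$, it is trivial. ∎

## B. Proof of Theorem 2

Query 1 always returns $1/2$. If query 2 always returns $0$, the initial design alone costs $t_0/4$.

Set $q=\max\{t_0,\lceil m\log T\rceil^2\}$ for part (a), and $q=t_0$ for part (b). In both cases $q\ge\max\{4,m\}$ and $\sqrt q\le t_0/2$. It remains to find an instance with regret at least $cT/\sqrt q$. We may assume $q\le T/6$, since otherwise $T/\sqrt q\le3t_0$ and the first instance suffices.

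Let query 2 return Bernoulli feedback with mean $1/2+1/(4\sqrt q)$. Delays are independent of feedback, so we may generate its values as an i.i.d. sequence $Y_1,Y_2,\dots$ in order of arrival. Let $\bar Y_j$ be the mean of the first $j$ values, and define

$$\mathcal E=\big\{\bar Y_j\le1/2-1/\sqrt q\ \text{ for all }j\in[q,4q]\big\}.$$

**The event has constant probability.** Put $X_j=\sum_{i\le j}(Y_i-\mathbb EY_i)$. The two events

$$X_q\le-9\sqrt q\qquad\text{and}\qquad\max_{q\le j\le4q}(X_j-X_q)\le2\sqrt q$$

are independent, and together they imply $\mathcal E$. By Berry–Esseen, the first has probability bounded away from zero once $q$ exceeds a universal constant. By Kolmogorov's inequality, the second has probability at least $13/16$. For the finitely many remaining $q$, use the event $Y_1=\dots=Y_{4q}=0$. Hence $\mathbb P(\mathcal E)\ge c$.

**On $\mathcal E$, query 2 is selected at most $3q$ times.** Let $j$ be the number of its values received so far. At most $m$ selections are pending at once, so query 2 is selected at most $q+m\le2q$ times while $j<q$. This count includes the initial design. Now consider rounds with $j\in[q,4q]$. In these rounds, the censored and uncensored means at query 2 are both at most $1/2-1/\sqrt q$.

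*Part (a).* Suppose query 1 has been selected $M_t$ times before round $t$, with $P_t$ of these selections pending. Then $M_t\ge t_0/2\ge\sqrt q$, and

$$\mu_{t-1}(1)=\frac12-\frac{P_t+1}{2(M_t+1)}.$$

Selecting query 2 therefore requires $P_t/(M_t+1)\ge1/\sqrt q$. The $i$-th selection of query 1 is pending in at most $m$ rounds, and contributes at most $1/(i+1)$ to this ratio in each. Thus

$$\sum_{t\le T}\frac{P_t}{M_t+1}\le m\log T.$$

So query 2 is selected in at most $m\sqrt q\log T\le q$ rounds with $j\in[q,4q]$.

*Part (b).* At least $t_0/2-m\ge t_0/4$ values of query 1 have arrived. Its uncensored mean thus exceeds $1/2-2/t_0\ge1/2-1/\sqrt q$. So query 2 is never selected while $j\in[q,4q]$.

In both parts, at most $3q$ selections of query 2 occur while $j\le4q$, so $j$ never exceeds $4q$. On $\mathcal E$, therefore,

$$\mathfrak R_T\ge\frac{T-3q}{4\sqrt q}\ge\frac T{8\sqrt q}.$$

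Taking the worse of the two instances proves both parts. ∎

## C. Proof of Corollary 4

Define $F=f\circ\psi$ on all of $\mathbb R^n$. It takes values in $[0,f^\star]$ and attains $f^\star$ at the point $u^\star\in[0,1]^n$ with $\psi(u^\star)=x^\star$. Since $\psi$ has bounded derivatives, $F$ is in $C^\alpha$. Hence, for some constant $C_f$,

$$|F(u+z)+F(u-z)-2F(u)|\le C_f\|z\|^\alpha\qquad\text{for all }u,z\in\mathbb R^n.\tag{10}$$

We verify Assumption 1 in the $u$ coordinates.

**Design points.** A grid with covering radius $r$ has $K=O(r^{-n})$ points. It satisfies part (a) because $e^{-1/2}>1/2$.

**Approximation.** Let $\omega\sim\mathcal N(0,I_n)$, and set

$$\theta(u)=(2\pi r^2)^{-n/2}\int_{[-1,2]^n}e^{-\|u-z\|^2/(2r^2)}F(z)\,dz=\mathbb E\big[F(u+r\omega)\mathbb 1\{u+r\omega\in[-1,2]^n\}\big].$$

Restriction to $[0,1]^n$ does not increase the RKHS norm, so

$$\|\theta\|_k^2\le(2\pi r^2)^{-n}(f^\star)^2\int_{[-1,2]^n}\int_{\mathbb R^n}e^{-\|z-z'\|^2/(2r^2)}\,dz'\,dz=3^n(2\pi r^2)^{-n/2}(f^\star)^2.$$

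Thus $B^2=O(r^{-n})$. For $u\in[0,1]^n$, the symmetry of $\omega$ and (10) give

$$|\theta(u)-F(u)|\le\tfrac12C_fr^\alpha\,\mathbb E\|\omega\|^\alpha+\mathbb P(r\|\omega\|\ge1)=O(r^\alpha),$$

since the last probability is at most $nr^2$.

**Localization.** Apply (10) at $u^\star$ and use $F(u^\star-z)\le f^\star$. This gives $f^\star-F(u^\star+z)\le C_f\|z\|^\alpha$. The kernel is at most $1/T$ when $\|z\|\ge r\sqrt{2\log T}$. So parts (b) and (c) both hold with $\varepsilon=O(r^\alpha\log^{\alpha/2}T)$.

**Information gain.** Split $[0,1]^n$ into $\lceil1/r\rceil^n$ cubes of side at most $r$. By Fischer's inequality, $\log\det(\mathbf I+\mathbf G_T)$ is at most the sum of the corresponding log-determinants over the cubes. Srinivas et al. (2010, Theorem 5) show that the SE kernel with unit lengthscale on the unit cube has maximum information gain $O(\log^{n+1}T)$. Rescaling each cube gives $\gamma_T=O(r^{-n}\log^{n+1}T)$.

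Therefore $\Gamma=\tilde O(r^{-n}/\rho_m)$ and $\varepsilon=\tilde O(r^\alpha)$. Theorem 1 gives

$$\mathbb E\,\mathfrak R_T=\tilde O\Big(m+r^{-n}+\frac{Tr^{-n}}{\rho_m\bar d}+Tr^\alpha\Big),$$

and the choice of $r$ in part (a) has $r^{-n}\le m$. Theorem 3 gives

$$\mathbb E\,\mathfrak R_T=\tilde O\Big(m+\sqrt{Tr^{-n}/\rho_m}+Tr^\alpha\Big).$$

Substituting the stated lengthscales proves both parts. If $\rho_m\bar d<1$ in (a), or $\rho_mT<1$ in (b), the claimed bound exceeds $T$ and holds trivially. ∎
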